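\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\allowdisplaybreaks

\begin{document}

\title{Do Timely Gossip Networks Need to Detect Their Jammers?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a changing source by gossiping over an arbitrary undirected network, while jammers permanently cut some of its links. We show that every network has one fixed set of gossip rates that withstands all placements of any number of jammers, in the following sense. Fix $0<\epsilon\le 1$. Every set of $\tilde n$ jammed links can be enlarged by at most $\epsilon\tilde n$ links so that the \emph{version age} of each node under the original attack is at most $O(\epsilon^{-1}\log n)$ times its age under the enlarged attack with any benchmark protocol. The benchmarks know which links are jammed. They include all protocols with a unit delay per hop, in particular flooding, and all adaptive push protocols driven by unit-rate Poisson clocks. Our rates can be realized by push-pull gossip with unit rate per node, or by push gossip with total rate $n$. For this node-by-node guarantee, the factor $\epsilon^{-1}\log n$ has the optimal order in both parameters for large $n$, already in the fully connected network. When both sides face the same number of jammers, we show that the worst-case average age is within a factor $O(\log^2 n)$ of that of every benchmark. In contrast, if nodes can only push and cannot pool their rates, then not knowing the jammed links can cost a factor $\Omega(n^{1/3}/\log n)$. The optimal guarantee comes from a fixed-point argument. Finally, we give a randomized polynomial-time construction that achieves the node-by-node guarantee with a factor $O(\epsilon^{-1}\log^2 n)$.
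\end{abstract}

\section{Introduction}

We study how fresh a gossip network of arbitrary topology can be kept when an adversary jams its links. A source holds a file that changes with rate $\lambda_s$, and sends it to each of $n$ nodes with rate $\frac{\lambda}{n}$. Each node contacts its neighbors with total rate $\lambda$, and $\tilde n$ jammers cut one link each. Kaswan and Ulukus \cite{KU-ring,KU} introduced this problem and analyzed two topologies. They showed that the ring keeps its version age of order $\sqrt n$ against order $\sqrt n$ jammers, and that the fully connected network keeps its version age of order $\log n$ against order $n\log n$ greedily placed jammers. In these two networks, symmetry suggests how a node should divide its rate. In a general network the division is a real decision. A node that spreads its rate evenly may starve an important link, and a node that concentrates its rate shows the jammers where to go. This raises three questions. How much age can $\tilde n$ jammers force on a given topology, whatever the nodes do? How close to this limit is a memoryless protocol whose rates are fixed before the attack? Must these rates depend on the number of jammers? We answer these questions for every topology, up to logarithmic factors, for gossip in which nodes can pull or can pool their rates.

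Gossip was proposed in \cite{Demers} for the maintenance of replicated databases, and much of its theory concerns the time needed to spread a static message. For example, \cite{Karp} analyzes push and pull in the fully connected network, \cite{Boyd} optimizes contact probabilities for distributed averaging, and \cite{Giakkoupis} bounds the spreading time of uniform push-pull gossip in terms of conductance. The works in this line closest to ours are \cite{CHKM,Haeupler}, which show that gossip can be nearly as fast as flooding in every network. Their nodes choose contacts according to the messages they have received, whereas our nodes never change their behavior.

When the message keeps changing, a natural metric is the number of versions by which a node lags the source. This metric was brought to gossip networks in \cite{Yates}; see \cite{survey} for a survey. Among later works, \cite{BBU} treats rings and clustered networks, \cite{SU} treats grids, generalized rings and hypercubes, \cite{ASUMAN} lets the nodes share a network-wide rate budget, and \cite{SMU} analyzes pull and push-pull protocols. The work \cite{MM} expresses age as a first passage time, and relates it to the growth of balls in networks of bounded degree. We use a variant of its ball-growth radius throughout.

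Deliberate link removal has also been studied outside the age literature. The work \cite{DPR} analyzes rumor spreading on expanders after adversarial deletions. Fault-tolerant spanners \cite{CLPR,BP,BHP} are sparse subgraphs that approximately preserve distances after failures. They are built for a prescribed bound on the failures and their size grows with that bound, while a gossip network has the same rate budget for every attack. The idea of writing off a small fraction beyond the attacked set comes from reliable spanners \cite{BHO,HMO}, which concern node failures in metric spaces. Expander pruning \cite{SW} gives a guarantee of a similar kind for link failures inside an expander. To our knowledge, no earlier work gives fixed gossip rates with such a guarantee in general networks.

In this paper, we prove that every network has positive link weights with the following property (Theorem~\ref{thm:main}). Let each node call a neighbor with probability proportional to the link weight and exchange versions with it. Then every jammed set $F$ is contained in a set $F^+$ with $|F^+|\le(1+\epsilon)|F|$, such that the age of each node under $F$ is at most $O(\epsilon^{-1}\log n)$ times its age under $F^+$ with any benchmark protocol. A benchmark knows the jammed links, and either has a delay of at least $1/\lambda$ per hop or pushes at Poisson times. The weights depend only on the topology and on $\epsilon\in(0,1]$. They also define a push protocol with total rate $n\lambda$ and the same guarantee, which on the ring and on the fully connected network is exactly the protocol of \cite{KU}. The proof weights each link by how often a random attack either jams it or slows it down. We show that these weights always defeat at least one of the attacks used to define them, and a fixed-point lemma then produces weights that defeat all attacks.

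Then, we turn to the average age under the worst placement of jammers. One set of rates is within a factor $O(\log^2 n)$ of every benchmark for all $\tilde n$ simultaneously, with no additional jammers (Theorem~\ref{thm:equal}). In every $\kappa$-edge-connected network, these rates give an average age of $O(\log n+\sqrt{(n/\kappa)\log n}+\tilde n/\kappa)$ (Theorem~\ref{thm:conn}). Next, we prove two limits. The factor $\epsilon^{-1}\log n$ in the node-by-node guarantee cannot be improved (Theorem~\ref{thm:tight}), and push gossip with a separate budget at each node can lose a polynomial factor (Theorem~\ref{thm:push}). Since Theorem~\ref{thm:main} is an existence result, we end with a randomized polynomial-time construction that loses one more factor of $\log n$ (Theorem~\ref{thm:greedy}).

\section{Preliminaries}

A network is a connected simple undirected graph $G=(\mathcal N,E)$ with $n\ge2$ nodes. The source creates versions as a Poisson process of rate $\lambda_s$, and transmits its current version to each node as an independent Poisson process of rate $\frac{\lambda}{n}$. Each node keeps the newest version it has received. The jammers select a set $F\subseteq E$, and all transmissions over links of $F$ are lost. As in \cite{KU}, the set $F$ does not change with time, and source transmissions are not jammed.

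The version age of node $i$ is the version number at the source minus the version number at $i$. We write $\Delta_i(F)$ for its long-term expected value, and $\Delta(F)=\frac1n\sum_i\Delta_i(F)$ for the average age. If the limit does not exist, our lower bounds hold for the lower limit and our upper bounds for the upper limit. In all proofs, time is measured in units of $1/\lambda$ and age in units of $\lambda_s/\lambda$. Constants in asymptotic notation are absolute.

In a \emph{fixed-rate protocol}, node $i$ calls its neighbor $j$ as a Poisson process of rate $\lambda_{ij}$, independently of everything else. In a \emph{push} protocol the caller transmits its version, and in a \emph{push-pull} protocol both nodes do. The protocol meets the \emph{per-node budget} if $\sum_j\lambda_{ij}\le\lambda$ for all $i$, and the \emph{pooled budget} if $\sum_{i,j}\lambda_{ij}\le n\lambda$. Unless stated otherwise, the rates are chosen before $F$, and the jammers know them. Transmissions over links may have any fixed delay between $0$ and $1/\lambda$. The model of \cite{KU} has delay $0$.

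A \emph{relay} is a sequence of transmissions over unjammed links, each sent by the recipient of the previous one after the previous one has arrived. In a fixed-rate protocol, transmissions are independent of the creation of versions. Hence $\Delta_i(F)$ equals $\lambda_s$ times the expected time since the latest source transmission that has reached $i$, directly or through a relay.

A \emph{benchmark protocol} may depend on $F$ and on the entire past of the system, and is of one of the following two types.
\begin{itemize}
\item[(B1)] Nodes transmit as often as they wish, but crossing a link takes time at least $1/\lambda$.
\item[(B2)] Crossing a link takes no time, but a node transmits only at the ticks of its own independent Poisson clock of rate $\lambda$, to at most one neighbor per tick.
\end{itemize}
We write $\Delta^b_i(F)$ and $\Delta^b(F)$ for the ages of a benchmark. If the link delay is $1/\lambda$, then (B1) contains every protocol, including ours. If the delay is $0$, then (B2) contains every adaptive choice of recipients in the model of \cite{KU}. We make no comparison with adaptive push-pull protocols that have zero delay.

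Let $B_F(i,r)$ be the set of nodes within $r$ hops of $i$ in $G-F$, and define
\begin{align}\label{eqn:R}
R_i(F)=\min_{r\in\{0,1,2,\ldots\}}\left\{r+\frac{n}{|B_F(i,r)|}\right\},\qquad R(F)=\frac1n\sum_{i}R_i(F).
\end{align}
The second term in the minimum is the mean time for the source to reach the ball, and the first is the distance still to be covered. Note that $R_i(F)\geq1$. For $S\subseteq\mathcal N$, let $E(S)$ be the set of links with both ends in $S$. Throughout the paper,
\begin{align}
L=2\lceil\log_2 n\rceil.
\end{align}

We will use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM} in the following form. Let $C_1,\ldots,C_N$ be closed subsets of the simplex of probability vectors in $\mathbb R^N$. If every vector $u$ in the simplex belongs to $C_a$ for some $a$ with $u_a>0$, then $C_1\cap\cdots\cap C_N$ is nonempty.

\section{Bounds on Age in an Arbitrary Network}

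Here we show that no benchmark has an age much below $R_i(F)$, and we give a condition under which a fixed-rate protocol comes close to this quantity.

\subsection{Lower Bound}

\begin{lemma}\label{lem:lower}
Every benchmark protocol satisfies $\Delta^b_i(F)\ge\frac{1}{22}\frac{\lambda_s}{\lambda}R_i(F)$ for all $i$ and $F$.
\end{lemma}

\begin{Proof}
Let $t=R_i(F)/16$ and $r=\lfloor 8t\rfloor$. Condition on the creation times of all versions, and consider an interval of length $t$. By (\ref{eqn:R}), $n/|B_F(i,r)|\ge R_i(F)-r\ge 8t$. Hence the source transmits to $B_F(i,r)$ during the interval with probability at most $\frac18$. A source transmission to any other node must cross at least $r+1>8t$ links to reach $i$. Under (B1), this is impossible within the interval.

Under (B2), call a source transmission in the interval, followed by a relay of $\ell$ transmissions that starts at its recipient, a chain of order $\ell$. Chains of order $0$ appear with total rate $1$. However the recipients are chosen, each chain is extended with rate at most $1$. By induction on $\ell$, the expected number of chains of order $\ell$ completed in the first $u$ time units is at most $u^{\ell+1}/(\ell+1)!$. The probability that the interval contains a chain of order $r+1$ is therefore at most
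\begin{align}
\frac{t^{r+2}}{(r+2)!}\le\left(\frac{et}{r+2}\right)^{r+2}\le\left(\frac e8\right)^2<\frac18.
\end{align}

In both cases, with conditional probability at least $\frac34$, node $i$ ends the interval without any version created during it. The expected number of such versions is $t$, so $\Delta_i^b(F)\ge\frac34t\ge R_i(F)/22$.
\end{Proof}

This bound has the correct order. In \emph{flooding}, each node immediately forwards every new version to all of its neighbors, with a delay of $1/\lambda$ per link. Every source transmission to $B_F(i,r)$ then reaches $i$ within time $r/\lambda$, so the age of node $i$ is at most $\frac{\lambda_s}{\lambda}R_i(F)$.

\subsection{Upper Bound}

Consider a fixed-rate protocol. We call a link $e\notin F$ \emph{$T$-fast under $F$} if, for each of its two directions, an interval of length $T/\lambda$ contains a complete relay from one end of $e$ to the other with probability at least $\frac12$. The relay need not use $e$ itself.

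\begin{lemma}\label{lem:upper}
Let $F\subseteq F^+\subseteq E$, and suppose that every link outside $F^+$ is $T$-fast under $F$. Then, for every node $i$ and every integer $r\ge0$,
\begin{align}\label{eqn:upper}
\Delta_i(F)\le 4\frac{\lambda_s}{\lambda}\left(2Tr+\frac{n}{|B_{F^+}(i,r)|}\right).
\end{align}
In particular, $\Delta_i(F)\le 8T\frac{\lambda_s}{\lambda}R_i(F^+)$ if $T\ge1$.
\end{lemma}

\begin{Proof}
Let $B=B_{F^+}(i,r)$, and divide the past into blocks of length $n/|B|+2Tr$. With probability $1-e^{-1}$, the source transmits to some $j\in B$ during the first $n/|B|$ time units of a block. Fix a path of at most $r$ links from $j$ to $i$ in $G-F^+$. In each of the remaining $2r$ subintervals of length $T$, we try to advance the version by one link of this path. Each attempt succeeds with conditional probability at least $\frac12$. A binomial variable with parameters $2r$ and $\frac12$ is at least $r$ with probability at least $\frac12$. Hence each block, independently, delivers one of its source transmissions to $i$ with probability at least $(1-e^{-1})/2>\frac14$. The expected number of blocks back to the latest such block is at most $4$.
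\end{Proof}

To recognize fast links, we use a static experiment. Given \emph{intensities} $x_e\ge0$, declare each link $e$ \emph{open} independently with probability $1-\exp(-x_e)$.

\begin{lemma}\label{lem:bfs}
Suppose that a fixed-rate protocol transmits over each link $e$, in each direction, with rate at least $\lambda x_e/\tau$. Suppose that nodes $i$ and $j$ are joined by an open path of at most $\ell$ unjammed links with probability $p$. Then an interval of length $\ell(\tau+1)/\lambda$ contains a complete relay from $i$ to $j$ with probability at least $p$.
\end{lemma}

\begin{Proof}
By discarding transmissions, we may assume that the rates are exactly $x_e/\tau$. Split the interval into $\ell$ rounds of length $\tau+1$, and run a breadth-first search from $i$. In each round, examine the unjammed links that lead from the nodes first reached in the previous round to the nodes not yet reached. Declare such a link open if a transmission in that direction starts during the first $\tau$ time units of the round. This transmission arrives before the round ends. No link is examined twice, and each examined link $e$ is open independently with probability $1-\exp(-x_e)$. Thus the set of nodes reached has the law of the open ball of radius $\ell$ around $i$ in $G-F$.
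\end{Proof}

\section{Gossip Rates Against All Jammer Positions}\label{sec:main}

By Lemma~\ref{lem:upper}, it suffices to find rates under which every attack $F$ leaves all but $\epsilon|F|$ of the unjammed links fast. We first bound the total intensity of links that lack short detours, and then construct the rates.

\subsection{Weak Links}

For $e\in H\subseteq E$, let $q_e(x,H)$ be the probability that no open path of at most $L$ links of $H$ joins the ends of $e$. We call $e$ \emph{weak in $H$} if $q_e(x,H)>\frac12$. The function $q_e$ is continuous in $x$. A weak link stays weak when other links are removed from $H$ or when intensities are lowered.

The next lemma is the classical Moore bound. The lemma after it applies the greedy spanner argument of \cite{ADD} to a random subgraph, in the manner of the sampling lemma of \cite{KKT}.

\begin{lemma}\label{lem:moore}
A multigraph on $s\le n$ nodes with no cycle of at most $L$ links has at most $2s$ links. Here loops and pairs of parallel links count as cycles.
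\end{lemma}

\begin{Proof}
The graph is simple, since $L\geq2$. If it has more than $2s$ links, repeatedly deleting nodes of degree at most $2$ leaves a nonempty graph of minimum degree at least $3$. A node of this graph starts at least $3\cdot2^{L/2-1}>n$ non-backtracking walks of length $L/2$. Two of them end at the same node, and their union contains a cycle of at most $L$ links.
\end{Proof}

\begin{lemma}\label{lem:ordered}
Let $D=\{e_1,\ldots,e_d\}\subseteq E$, and suppose that each $e_a$ is weak in $D_a=\{e_a,\ldots,e_d\}$. Then $\sum_{e\in D\cap E(S)}x_e\le4|S|$ for every $S\subseteq\mathcal N$.
\end{lemma}

\begin{Proof}
Keep $e_a$ if it is open and no open path of at most $L$ links of $D_a\setminus\{e_a\}$ joins its ends. These two events are independent, and the second has probability $\exp(x_{e_a})q_{e_a}(x,D_a)$. Hence $e_a$ is kept with probability
\begin{align}
\big(\exp(x_{e_a})-1\big)\,q_{e_a}(x,D_a)\ge\frac{x_{e_a}}{2}.
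\end{align}
The kept links contain no cycle of at most $L$ links, because the link of smallest index on such a cycle would not have been kept. By Lemma~\ref{lem:moore}, at most $2|S|$ kept links lie in $E(S)$. Taking expectations gives the result.
\end{Proof}

\subsection{Link Weights from a Random Attack}

Given positive link weights $z_e$, we write $z_{ij}$ for the weight of the link between $i$ and $j$, and we let $z_i=\sum_j z_{ij}$ and $z(D)=\sum_{e\in D}z_e$. The weights define two protocols,
\begin{align}
\text{push-pull:}\quad&\lambda_{ij}=\lambda\frac{z_{ij}}{z_i},\label{eqn:pp}\\
\text{push:}\quad&\lambda_{ij}=\frac\lambda2\left(\frac{z_{ij}}{z_i}+\frac{z_{ij}}{z_j}\right).\label{eqn:push}
\end{align}
The first meets the per-node budget, and the second meets the pooled budget. Fix $0<\epsilon\le1$, let $\tau=24/\epsilon$, and associate with $z$ the intensities
\begin{align}\label{eqn:x}
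x_{ij}=\frac{\tau z_{ij}}{\min\{z_i,z_j\}}.
\end{align}
Both protocols transmit over each link $e$, in each direction, with rate at least $\lambda x_e/(2\tau)$.

A \emph{plan} is a pair $P=(F_P,A_P)$ of disjoint sets of links with $|A_P|>\epsilon|F_P|$. We think of $F_P$ as the links to be jammed, and of $A_P$ as the links that the jammers hope to slow down as a result. The plan \emph{succeeds} if every link of $A_P$ is weak in $E\setminus F_P$. For a probability distribution $y$ on the finite set of plans, define
\begin{align}\label{eqn:z}
z_e=\frac1{|E|}+\sum_{P:\;e\in F_P\cup A_P}y_P.
\end{align}
The first term keeps the weights positive, so that the intensities (\ref{eqn:x}) are continuous in $y$.

The following lemma is the main step. Different plans jam different links, and a link that one plan slows down may be jammed by another. We let the plans race for the links, which produces a single ordering to which Lemma~\ref{lem:ordered} applies.

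\begin{lemma}\label{lem:race}
For every $y$, some plan $P$ with $y_P>0$ does not succeed against the weights (\ref{eqn:z}).
\end{lemma}

\begin{Proof}
Suppose that all plans with $y_P>0$ succeed. Give each of them an independent exponential arrival time of rate $y_P$. On arrival, plan $P$ claims all links of $F_P\cup A_P$ that are still unclaimed. Let $D$ be the set of claimed links that belong to $A_P$ for the plan $P$ that claimed them. List $D$ as $e_1,\ldots,e_d$ by increasing claim time, breaking ties arbitrarily.

Suppose that $e_a$ was claimed by $P$. Each link of $F_P$ was either claimed before $P$ arrived, or was claimed by $P$ and is then not in $D$. Therefore $\{e_a,\ldots,e_d\}\subseteq E\setminus F_P$. Since $P$ succeeds, $e_a$ is weak in $\{e_a,\ldots,e_d\}$. Thus Lemma~\ref{lem:ordered} applies to every outcome of the race. We apply it to the sets $S_t=\{i:z_i>t\}$ and integrate over $t$. A link $ij$ lies in $E(S_t)$ exactly when $t<\min\{z_i,z_j\}$, so (\ref{eqn:x}) gives
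\begin{align}\label{eqn:race1}
\tau z(D)=\int_0^\infty\sum_{e\in D\cap E(S_t)}x_e\,dt\le4\int_0^\infty|S_t|\,dt=4\sum_iz_i=8z(E).
\end{align}

Next, we show that $z(D)$ is large on average. A link $e\in A_P$ is claimed by $P$ with probability $y_P/(z_e-1/|E|)\ge y_P/z_e$. Hence
\begin{align}\label{eqn:race2}
\mathbb E[z(D)]\ge\sum_P\sum_{e\in A_P}z_e\frac{y_P}{z_e}=\sum_Py_P|A_P|=:\alpha.
\end{align}
We have $\alpha\ge1$, because each $A_P$ is nonempty. Since $|F_P|<|A_P|/\epsilon$,
\begin{align}\label{eqn:race3}
z(E)=1+\sum_Py_P\big(|A_P|+|F_P|\big)<\left(2+\frac1\epsilon\right)\alpha\le\frac{3\alpha}{\epsilon}.
\end{align}
Together, (\ref{eqn:race1})--(\ref{eqn:race3}) give $\tau<24/\epsilon$, a contradiction.
\end{Proof}

\begin{theorem}\label{thm:main}
For every network $G$ and every $0<\epsilon\le1$, there are positive link weights, invariant under the automorphisms of $G$, for which both protocols (\ref{eqn:pp}) and (\ref{eqn:push}) have the following property. For every $F\subseteq E$, there is a set $F^+\supseteq F$ with $|F^+|\le(1+\epsilon)|F|$ such that all links outside $F^+$ are $(50L/\epsilon)$-fast under $F$. Consequently, for every node $i$ and every benchmark protocol,
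\begin{align}\label{eqn:main}
\Delta_i(F)\le\frac{400L}{\epsilon}\,\frac{\lambda_s}{\lambda}R_i(F^+)\le\frac{8800L}{\epsilon}\,\Delta_i^b(F^+).
\end{align}
\end{theorem}

\begin{Proof}
The automorphisms of $G$ act on the plans. Let $O_1,\ldots,O_N$ be the orbits. A probability vector $u\in\mathbb R^N$ defines a distribution $y$ on plans by spreading the mass $u_a$ uniformly over $O_a$. The weights (\ref{eqn:z}) are then invariant, so the plans of an orbit either all succeed or all fail.

Let $C_a$ be the set of $u$ for which the plans of $O_a$ fail. For any $P\in O_a$, this is the set on which $\min_{e\in A_P}q_e(x,E\setminus F_P)\le\frac12$, and so it is closed. By Lemma~\ref{lem:race}, every $u$ belongs to some $C_a$ with $u_a>0$. The KKM lemma gives a vector $u$ that lies in all $C_a$. We use the corresponding weights, against which no plan succeeds.

Now let $F\subseteq E$ be arbitrary, and let $A$ be the set of links that are weak in $E\setminus F$. If $|A|>\epsilon|F|$, then $(F,A)$ is a successful plan. Hence $|A|\le\epsilon|F|$, and we set $F^+=F\cup A$. The ends of a link outside $F^+$ are joined by an open path of at most $L$ unjammed links with probability at least $\frac12$. By Lemma~\ref{lem:bfs}, with $2\tau$ in place of $\tau$, the link is $L(2\tau+1)$-fast, and $L(2\tau+1)\le50L/\epsilon$. The two inequalities in (\ref{eqn:main}) follow from Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}, respectively.
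\end{Proof}

The set $F^+$ appears only in the analysis, and it is the same for all nodes. Therefore (\ref{eqn:main}) also bounds the largest age and every weighted average of the ages.

If $G$ is vertex-transitive, all $z_i$ are equal, and the push protocol (\ref{eqn:push}) meets the per-node budget. In the ring and in the fully connected network, all $z_{ij}$ are equal as well, and (\ref{eqn:push}) gives the rates $\frac\lambda2$ and $\frac{\lambda}{n-1}$ used in \cite{KU}.

\section{Average Age of Arbitrary Networks with Jammers}

We now consider the average age under the most harmful placement of $\tilde n$ jammers. In this section, $\Delta(F)$ refers to either protocol of Theorem~\ref{thm:main} with $\epsilon=1$.

\subsection{Equal Numbers of Jammers}

Define
\begin{align}
R^*(\tilde n)=\max_{|F|\le\tilde n}R(F),
\end{align}
which depends only on the topology. Theorem~\ref{thm:main} bounds the average age in terms of $R^*(2\tilde n)$. To remove the additional jammers, we show that a large attack contains a smaller one that is nearly as harmful. The proof uses ball growing \cite{Awerbuch}, with a radius that varies from node to node.

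\begin{lemma}\label{lem:thin}
For every network and every integer $\tilde n\ge0$, we have $R^*(2\tilde n)\le38L\,R^*(\tilde n)$.
\end{lemma}

\begin{Proof}
We may assume $\tilde n\ge1$. Let $|F|\le2\tilde n$, and measure distances in $G-F$. Starting with $W=\mathcal N$, repeat the following step until $W$ is empty. Choose $v\in W$ with the largest value $\phi=R_v(F)$, and let
\begin{align}
s=\left\lfloor\frac{\phi}{4L}\right\rfloor,\qquad W_a=W\cap B_F(v,2as).
\end{align}
Since $2^{L/2}\ge n$, some $a\in\{0,\ldots,L/2-1\}$ satisfies $|W_{a+1}|\le2|W_a|$. Call $K=W_a$ a \emph{core}, call the set $U$ of all nodes within distance $s$ of $K$ its \emph{halo}, and remove $W_{a+1}$ from $W$.

Every later core is at distance more than $2s$ from $K$, and its own value of $s$ is no larger. Hence the halos are disjoint. Also, $U\subseteq B_F(v,Ls)$ and $Ls\le\phi/4$, so (\ref{eqn:R}) gives
\begin{align}\label{eqn:halo}
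\frac{n}{|U|}\ge\frac{3\phi}{4}.
\end{align}

Assign to the core the value $|K|\phi/n$, which is at most $\frac43$ by (\ref{eqn:halo}). The step removes at most $2|K|$ nodes, all with $R_i(F)\le\phi$, so the values sum to at least $R(F)/2$. Assign to the core a cost equal to the number of links of $F$ with an end in $U$. Since the halos are disjoint, the costs sum to at most $2|F|\le4\tilde n$.

Sort the cores by increasing ratio of cost to value, and select the longest initial segment of total cost at most $\tilde n$. If this segment omits a core, then adding the next core gives more than a quarter of the total cost, and hence at least a quarter of the total value. In all cases, the selected cores have total value at least $R(F)/8-\frac43$.

Let $F'$ consist of the links of $F$ with an end in a selected halo, so that $|F'|\le\tilde n$. Let $i$ be a node of a selected core. The graphs $G-F'$ and $G-F$ have the same links at every node of its halo $U$, and so $B_{F'}(i,s)=B_F(i,s)\subseteq U$. We use (\ref{eqn:halo}) for radii $r\le s$, and $r>\phi/(4L)$ for all larger radii, to get $R_i(F')\ge\phi/(4L)$. Summing over the selected cores,
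\begin{align}
4L\,R^*(\tilde n)\ge4L\,R(F')\ge\frac{R(F)}{8}-\frac43.
\end{align}
Since $LR^*(\tilde n)\ge2$, this gives $R(F)\le38L\,R^*(\tilde n)$.
\end{Proof}

\begin{theorem}\label{thm:equal}
For every network, every $\tilde n\geq0$ and every benchmark protocol,
\begin{align}
\max_{|F|\le\tilde n}\Delta^b(F)\ge\frac1{22}\frac{\lambda_s}{\lambda}R^*(\tilde n),\qquad
\max_{|F|\le\tilde n}\Delta(F)\le O(\log^2n)\,\frac{\lambda_s}{\lambda}R^*(\tilde n).
\end{align}
The rates in the second bound do not depend on $\tilde n$.
\end{theorem}

\begin{Proof}
For the first bound, average Lemma~\ref{lem:lower} over the nodes. For the second, average (\ref{eqn:main}) over the nodes to get $\Delta(F)\le400L\,R^*(2\tilde n)$, and apply Lemma~\ref{lem:thin}.
\end{Proof}

Thus, when links have delay $1/\lambda$, the quantity $R^*(\tilde n)$ determines the smallest achievable worst-case average age up to a factor $O(\log^2n)$, whether the nodes or the jammers move first.

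\subsection{Connectivity and Robustness}

The two examples of \cite{KU} suggest that better connected networks tolerate more jammers. We can now prove a general form of this statement. Recall that a network is $\kappa$-edge-connected if at least $\kappa$ links leave every nonempty proper subset of its nodes.

\begin{theorem}\label{thm:conn}
In a $\kappa$-edge-connected network, every placement $F$ of $\tilde n$ jammers satisfies
\begin{align}
\Delta(F)=\frac{\lambda_s}{\lambda}\,O\left(\log n+\sqrt{\frac{n\log n}{\kappa}}+\frac{\tilde n}{\kappa}\right).
\end{align}
\end{theorem}

\begin{Proof}
Take $F^+$ from Theorem~\ref{thm:main}, and let $T=50L$. From $G-F^+$, repeatedly delete a node whose current degree is less than $\kappa/4$, and let $X$ be the set of deleted nodes. At least $\kappa|X|/2$ links of $G$ touch $X$, and at most $\kappa|X|/4$ of them lie outside $F^+$. Hence $\kappa|X|/4\le|F^+|$. Adding the links that touch $X$ to $F^+$ gives a set $F'$ with $|F'|\le2|F^+|\le4\tilde n$. By edge connectivity, $G-F'$ has at most $1+8\tilde n/\kappa$ components. Each is a single node or has minimum degree at least $\kappa/4$.

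Let $n_i$ be the size of the component of $i$, and let $r\ge1$. If $B_{F'}(i,r)$ is not the whole component, there is a shortest path of length $r$ starting at $i$. The nodes in positions $0,3,6,\ldots$ less than $r$ on this path have disjoint neighborhoods inside the ball. Therefore $|B_{F'}(i,r)|\ge\min\{n_i,r\kappa/12\}$. Since $\sum_i1/n_i$ is the number of components, averaging (\ref{eqn:upper}) with $F'$ in place of $F^+$ gives
\begin{align}
\Delta(F)\le4\left(2Tr+\frac{12n}{r\kappa}+1+\frac{8\tilde n}{\kappa}\right).
\end{align}
We conclude by choosing $r=\lceil\sqrt{n/(\kappa T)}\rceil$.
\end{Proof}

Only the logarithmic factors can be improved in general. For even $\kappa<n$, consider the ring in which each node is linked to its $\kappa/2$ nearest nodes on each side, which is $\kappa$-edge-connected. Balls of radius $r$ have at most $1+r\kappa$ nodes, and $\tilde n\le|E|$ jammers can isolate $\lfloor\tilde n/\kappa\rfloor$ nodes, so $R^*(\tilde n)=\Omega(\sqrt{n/\kappa}+\tilde n/\kappa)$. For $\kappa=n-1$, Theorem~\ref{thm:conn} shows that the upper bounds obtained in \cite{KU} for greedily placed jammers hold for every placement.

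\section{Fully Connected Network}

We show next that the factor $L/\epsilon$ in Theorem~\ref{thm:main} has the optimal order. The jammers leave behind a random set of low-rate links. Gossip over these links is slow, but they are too well mixed for a small additional attack to slow down flooding at every node.

\begin{theorem}\label{thm:tight}
Fix $0<\epsilon\le\frac18$, and let $n$ be sufficiently large. Consider any fixed-rate push or push-pull protocol that meets the pooled budget in the fully connected network. There is a set $F$ such that, for every $F^+\supseteq F$ with $|F^+|\le(1+\epsilon)|F|$, some node $i$ satisfies
\begin{align}
\Delta_i(F)\ge\frac{\ln n}{200\,\epsilon}\,\frac{\lambda_s}{\lambda}\qquad\text{and}\qquad R_i(F^+)\le642.
\end{align}
In particular, $\Delta_i(F)$ is $\Omega(\epsilon^{-1}\log n)$ times the age of node $i$ under flooding with $F^+$ jammed.
\end{theorem}

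\begin{Proof}
Let $m=\binom n2$. At least $m/2$ links $ij$ satisfy $\lambda_{ij}+\lambda_{ji}\le2n/m=4/(n-1)$. Select each of these independently with probability $8\epsilon$. By Chernoff bounds and a union bound, for large $n$ some outcome $H$ has the following properties: it has at least $2\epsilon m$ links, its degrees are at most $16\epsilon(n-1)$, and any two nodes have at most $128\epsilon^2n$ common neighbors in it. Let $F=E\setminus H$.

Under $F$, each node receives transmissions from other nodes with total rate at most $\gamma=64\epsilon$. Fix any node $i$. Counting simple paths backwards from $i$, the probability that some source transmission of the last $t$ time units has reached $i$ is at most
\begin{align}
\sum_{\ell\ge0}\frac{\gamma^\ell}{n}\frac{t^{\ell+1}}{(\ell+1)!}\le\frac{e^{\gamma t}}{\gamma n}.
\end{align}
The right side equals $\frac12$ for $t=\gamma^{-1}\ln(\gamma n/2)$. Hence every node has $\Delta_i(F)\ge t/2\ge\ln n/(200\epsilon)$ for large $n$.

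For any $F^+$ as in the statement, at least $\epsilon m$ links of $H$ lie outside $F^+$. They contain a subgraph of minimum degree at least $d=\epsilon m/n=\epsilon(n-1)/2$. A node $i$ of this subgraph starts at least $d(d-1)\ge\epsilon^2n^2/5$ paths of two links, and at most $128\epsilon^2n$ of these end at any one node. Therefore $|B_{F^+}(i,2)|\ge n/640$, and $R_i(F^+)\le642$.
\end{Proof}

\section{Push Gossip with Per-Node Budgets}

In Theorem~\ref{thm:main}, the nodes either pull or pool their rates. We now show that, in general networks, one cannot do without both of these options.

For $s\ge5$, let $G_s$ consist of a \emph{central clique} of $s^2$ nodes, $s^2$ further cliques of $s$ nodes each, called \emph{clusters}, and one \emph{hub}. The $a$-th central node is joined to the $a$-th cluster by a single link, called its \emph{feeder}. The hub is adjacent to every node of every cluster. Thus $n=s^3+s^2+1$. Let $\tilde n=\lfloor s/5\rfloor$, and take the link delay to be $0$.

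\begin{theorem}\label{thm:push}
In $G_s$, the following hold.
\begin{itemize}
\item[(a)] For every fixed-rate push protocol that meets the per-node budget, some set of $\tilde n$ jammed links gives an average age of $\frac{\lambda_s}{\lambda}\Omega(n^{1/3})$.
\item[(b)] For every set $F$ of at most $2\tilde n$ jammed links, there are push rates that depend on $F$, meet the per-node budget, and give an average age of $\frac{\lambda_s}{\lambda}O(\log n)$.
\end{itemize}
\end{theorem}

\begin{Proof}
(a) At least half of the clusters receive a total rate of at most $2/s^2$ from the hub. Jam the feeders of $\tilde n$ of them. Transmissions enter each such cluster with total rate at most $2/s^2+s/n\le3/s^2$, so all of its nodes have age at least $s^2/3$. The average age is at least $\tilde ns^3/(3n)\ge\tilde n/6$.

(b) We have $|F|<s/2$. Place a balanced spanning binary tree uniformly at random in a clique of $s'\ge s$ nodes. The expected number of its links in $F$ is at most $2|F|/s'<1$. Hence the central clique and every cluster contain such a tree with no jammed link.

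Join the central tree to the cluster trees through all unjammed feeders, and attach the hub to the result by one unjammed link. This \emph{main tree} has at least $n/2$ nodes, maximum degree at most $5$, and diameter $O(\log n)$. Fewer than $s/2$ clusters remain outside it, and each has an unjammed link from the hub. Let the hub push with rate $1/s$ over one such link for each of these clusters. Let every link of the main tree and of the remaining cluster trees have rate $\frac15$ in each direction. These rates meet the per-node budget.

Every tree link is $4$-fast, since $1-e^{-4/5}>\frac12$. By Lemma~\ref{lem:upper}, with $F^+$ the set of links outside the main tree, all nodes of the main tree have age $O(\log n)$. For an unjammed link $ij$ with $\lambda_{ij}>0$, looking back to the latest push from $i$ to $j$ gives $\Delta_j(F)\le\Delta_i(F)+1/\lambda_{ij}$. Hence the other nodes have age at most $s+O(\log n)$. They form a fraction less than $1/s$ of the network, so the average age is $O(\log n)$.
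\end{Proof}

The protocol in (b) is a benchmark of type (B2). Thus, for push gossip with per-node budgets, knowing the jammed links can be worth a factor $\Omega(n^{1/3}/\log n)$, even against twice as many jammers. The reason is that the hub must decide in advance which clusters to serve. With pulls, every cluster can pay for its own backup link.

\section{Greedy Computation of the Rates}

The proof of Theorem~\ref{thm:main} takes a fixed point over exponentially many plans, and does not give an efficient algorithm. Here we show that repeatedly doubling the intensities of weak links loses only one more factor of $\log n$. The resulting rates work for all $\epsilon$ simultaneously.

Each link has a \emph{level}, and a link at level $j$ has intensity $2^j/n$. Let $E_{\le j}$ be the set of links at levels at most $j$. All links start at level $0$, and we run stages $j=0,\ldots,L/2-1$. In stage $j$, we estimate $q_e(x,E_{\le j})$ by sampling, for every link $e$ at level $j$. If some estimate exceeds $\frac7{12}$, we move one such link to level $j+1$ and estimate again. Otherwise, the stage ends.

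There are $O(|E|^2\log n)$ estimates. By Hoeffding's inequality, $O(\log n)$ fresh samples for each make all errors at most $\frac1{12}$ with probability at least $1-\frac1n$. We assume that this event occurs. Then every link moved in stage $j$ is weak in $E_{\le j}$ at the time of its move. Moreover, at the end of the algorithm,
\begin{align}\label{eqn:final}
q_e(x,E_{\le j})\le\frac23\qquad\text{for every link $e$ at level $j$}.
\end{align}
For $j<L/2$, this holds because $E_{\le j}$ and its intensities do not change after stage $j$. For $j=L/2$, it holds because $x_e\ge1$.

\begin{lemma}\label{lem:budget}
The final intensities satisfy $\sum_{e\in E(S)}x_e\le9|S|$ for every $S\subseteq\mathcal N$.
\end{lemma}

\begin{Proof}
List the links of positive level by decreasing final level, and within a level in the order of their last moves. Consider the last move of a link $e$, from level $j$ to level $j+1$. Just before this move, $e$ and the later links of the same final level had half of their final intensity. The links of lower final level already had their final intensity. All of these links were in $E_{\le j}$. Hence, with intensities $x/2$, the link $e$ is weak in the set formed by itself and all later links. Lemma~\ref{lem:ordered} bounds the contribution of the listed links by $8|S|$. The links at level $0$ contribute at most $|S|^2/n\le|S|$.
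\end{Proof}

By Lemma~\ref{lem:budget}, every nonempty set $S$ has a node whose links in $E(S)$ have total intensity at most $18$. Starting from $S=\mathcal N$, let such a node call over each of these links $e$ with rate $\lambda x_e/18$, remove it from $S$, and repeat. This defines a push-pull protocol that meets the per-node budget.

\begin{theorem}\label{thm:greedy}
For every network, the above protocol is computed in polynomial time, and with probability at least $1-\frac1n$ it has the following property. For every $0<\epsilon\le1$ and every $F\subseteq E$, there is a set $F^+\supseteq F$ with $|F^+|\le(1+\epsilon)|F|$ such that
\begin{align}
\Delta_i(F)\le O\big(\epsilon^{-1}\log^2n\big)\,\Delta_i^b(F^+)
\end{align}
for every node $i$ and every benchmark protocol.
\end{theorem}

\begin{Proof}
Let $M=58/\epsilon$ and $L'=L(2L+1)$. Call a link $e\notin F$ \emph{bad} if, with intensities $(M+1)x$, its ends are joined by an open path of at most $L'$ unjammed links with probability less than $\frac16$. Consider an unjammed link that is not bad. We apply Lemma~\ref{lem:bfs} with these intensities and $\tau=18(M+1)$ in four consecutive intervals. Since $(5/6)^4<\frac12$, the link is $O(\epsilon^{-1}\log^2n)$-fast under $F$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, it remains to show that at most $\epsilon|F|$ links are bad.

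Let $A_j$ and $F_j$ be the sets of bad links and of jammed links at level $j$, respectively, and fix $j$. We perform two independent experiments. The first opens the links of $E_{\le j}$ with intensities $x$, and we call its open links \emph{red}. The second opens the links of $A_j$ with intensities $Mx$, and we call its open links \emph{blue}. Let $Z$ be the set of ends of red jammed links, so that
\begin{align}\label{eqn:Z}
\mathbb E|Z|\le2\sum_{a\le j}\frac{2^a}{n}|F_a|.
\end{align}
If a node can reach $Z$ by at most $L$ red unjammed links, choose one node of $Z$ that it can reach in this way, and call it the \emph{anchor} of the node.

Call $e\in A_j$ \emph{exposed} if both of the following hold.
\begin{itemize}
\item[(i)] A path of at most $L$ red links joins its ends.
\item[(ii)] Its ends are not joined by a path of at most $L'$ unjammed links, each of which is red, or is blue and different from $e$.
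\end{itemize}
By (\ref{eqn:final}), condition (i) holds with probability at least $\frac13$. Since $e$ is bad, condition (ii) fails with probability less than $\frac16$. Hence $e$ is exposed with probability at least $\frac16$, independently of whether it is blue. A bad link satisfies $\exp(-Mx_e)>\frac56$, so it is blue with probability at least $Mx_e\exp(-Mx_e)\ge\frac56Mx_e$.

If $e$ is exposed, the path in (i) contains a jammed link, and so both ends of $e$ have anchors. Form a multigraph on $Z$ that has, for each exposed blue link, one link between the anchors of its ends. Suppose that this multigraph has a cycle of at most $L$ links, and let $e$ correspond to one of them. Following the rest of the cycle joins the ends of $e$ by at most $L-1$ other blue links and at most $2L$ red unjammed paths of at most $L$ links each. This contradicts (ii). By Lemma~\ref{lem:moore}, there are at most $2|Z|$ exposed blue links. Taking expectations and using (\ref{eqn:Z}),
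\begin{align}
\frac{5M}{36}\,\frac{2^j}{n}|A_j|\le4\sum_{a\le j}\frac{2^a}{n}|F_a|.
\end{align}
Summing over the levels gives
\begin{align}
\sum_j|A_j|\le\frac{144}{5M}\sum_a|F_a|\sum_{j\ge a}2^{a-j}\le\frac{288}{5M}|F|\le\epsilon|F|,
\end{align}
as required.
\end{Proof}

\section{Conclusion}

We studied static link jamming in undirected gossip networks of arbitrary topology. We showed that if nodes can pull, or can pool their rates, then a single choice of rates protects against every attack. The age of each node stays within a factor $O(\epsilon^{-1}\log n)$ of what any benchmark achieves against a suitable attack that is larger by a fraction $\epsilon$, and this factor has the optimal order. We then showed that the same approach is within $O(\log^2n)$ of every benchmark in worst-case average age when the numbers of jammers are equal, and that push gossip with per-node budgets has no comparable guarantee in general networks.

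Two questions remain open. Our logarithmic lower bound concerns the node-by-node guarantee, and we have not determined the best factor for the worst-case average age in Theorem~\ref{thm:equal}. We also do not know whether rates with the optimal guarantee of Theorem~\ref{thm:main} can be computed in polynomial time.

\begin{thebibliography}{99}

\bibitem{KU-ring} P.~Kaswan and S.~Ulukus. Age of gossip in ring networks in the presence of jamming attacks. In \emph{Asilomar Conference}, 2022. arXiv:2205.03328.

\bibitem{KU} P.~Kaswan and S.~Ulukus. How robust are timely gossip networks to jamming attacks? arXiv:2303.11310, 2023.

\bibitem{Demers} A.~Demers et al. Epidemic algorithms for replicated database maintenance. In \emph{ACM PODC}, 1987.

\bibitem{Karp} R.~Karp, C.~Schindelhauer, S.~Shenker, and B.~V\"ocking. Randomized rumor spreading. In \emph{IEEE FOCS}, 2000.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

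\bibitem{Giakkoupis} G.~Giakkoupis. Tight bounds for rumor spreading in graphs of a given conductance. In \emph{STACS}, 2011.

\bibitem{CHKM} K.~Censor-Hillel, B.~Haeupler, J.~Kelner, and P.~Maymounkov. Global computation in a poorly connected world: Fast rumor spreading with no dependence on conductance. In \emph{ACM STOC}, 2012.

\bibitem{Haeupler} B.~Haeupler. Simple, fast and deterministic gossip and rumor spreading. \emph{Journal of the ACM}, 62(6), 2015.

\bibitem{Yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.

\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

\bibitem{BBU} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 3(1), 2022.

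\bibitem{SU} A.~Srivastava and S.~Ulukus. Network connectivity--information freshness tradeoff in information dissemination over networks. arXiv:2405.19310, 2024.

\bibitem{ASUMAN} P.~Mitra and S.~Ulukus. ASUMAN: Age sense updating multiple access in networks. In \emph{Allerton Conference}, 2022.

\bibitem{SMU} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with the push-pull protocol. arXiv:2409.20490, 2024.

\bibitem{MM} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

\bibitem{DPR} R.~Daknama, K.~Panagiotou, and S.~Reisser. Robustness of randomized rumour spreading. arXiv:1902.07618, 2019.

\bibitem{CLPR} S.~Chechik, M.~Langberg, D.~Peleg, and L.~Roditty. Fault tolerant spanners for general graphs. \emph{SIAM Journal on Computing}, 39(7), 2010.

\bibitem{BP} G.~Bodwin and S.~Patel. A trivial yet optimal solution to vertex fault tolerant spanners. In \emph{ACM PODC}, 2019.

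\bibitem{BHP} G.~Bodwin, B.~Haeupler, and M.~Parter. Fault-tolerant spanners against bounded-degree edge failures: Linearly more faults, almost for free. arXiv:2309.06696, 2023.

\bibitem{BHO} K.~Buchin, S.~Har-Peled, and D.~Ol\'ah. A spanner for the day after. arXiv:1811.06898, 2018.

\bibitem{HMO} S.~Har-Peled, M.~Mendel, and D.~Ol\'ah. Reliable spanners for metric spaces. arXiv:2007.08738, 2020.

\bibitem{SW} T.~Saranurak and D.~Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In \emph{ACM-SIAM SODA}, 2019.

\bibitem{KKM} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae}, 14:132--137, 1929.

\bibitem{ADD} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 9:81--100, 1993.

\bibitem{KKT} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM}, 42(2):321--328, 1995.

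\bibitem{Awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4):804--823, 1985.

\end{thebibliography}

\end{document}
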